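# Nonlinear Inductive Matrix Completion from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear inductive matrix completion, a rating is the inner product of two embeddings, which two neural networks compute from user and item features. The known guarantee for gradient descent on this model needs Gaussian features, a smooth activation and a tensor initialization. We remove all three requirements by changing the shape of the minibatch: the user network is updated on the ratings of a single item, and the item network on the ratings of a single user.

With a small perturbation and a norm constraint, this stochastic gradient method recovers every full-rank ground truth from every initialization, without overparameterization. It takes $O(\log(1/\epsilon))$ steps, independently of the dimension $d$, and reads $O(d\log(1/\epsilon))$ ratings. The result covers sigmoid, tanh, leaky ReLU and ReLU under a broad class of feature distributions. For the first three activations it also covers densely connected networks of any depth. As in earlier work the width is a constant, and we obtain no polynomial dependence on it.

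The shape of the batch is essential. On a sigmoid instance with random initialization, the same method with independently sampled ratings is trapped for $e^{\Omega(d)}$ steps.

## 1 Introduction

A recommender system must predict ratings for users and items that it has never seen. Inductive matrix completion (IMC) does so with side information. It models the rating of a user with features $x$ for an item with features $y$ as $\langle U^\top x,V^\top y\rangle$ [JD13]. Zhong, Song, Jain and Dhillon [ZSJD18] replaced the two linear maps by neural networks, or *towers*:
$$A(x,y)=\phi(U^{*\top}x)^\top\phi(V^{*\top}y),\qquad U^*,V^*\in\mathbb R^{d\times k}.\tag{1}$$
For Gaussian features and constant $k$, they proved that the squared loss has a positive definite Hessian near the ground truth. For the sigmoid, they deduced that gradient descent converges once a tensor method has placed it there.

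Their paper raises three questions:

1. Can one avoid the tensor step, which relies on Gaussian features and is not used in practice?
2. Does gradient descent converge for ReLU, even locally?
3. What can be proved for deeper towers?

The first question meets a general obstacle. Networks of exactly the right width have spurious local minima [SS18], and in high dimension the noise of stochastic gradient descent (SGD) does not help to leave them. A batch of order $d$ independent examples has only an exponentially small chance of pushing the weights a constant distance in a prescribed direction.

A rating matrix offers another kind of batch: $d$ ratings of *one item*. The gradient on this batch averages over users but not over the item. The item enters only through $2k$ numbers, its embeddings under the current model and under the ground truth. A low-dimensional source of noise therefore survives as $d$ grows.

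This noise is useful. With probability bounded below independently of $d$, both embeddings are close to the same multiple of a coordinate vector. On such an item, SGD fits one unit of the model to one unit of the ground truth, and thereby moves toward the ground truth. The noise also vanishes at an exact solution.

We turn this observation into three results.

- **Global convergence** (Theorem 3.2). Perturbed SGD with row and column batches recovers any full-rank ground truth from any starting point, in a number of steps independent of $d$. The features need not be Gaussian, symmetric or centered. The towers may be deep if they are densely connected.
- **Plain gradient descent** (Theorem 3.3). Resampled gradient descent converges locally at a linear rate, also for ReLU. No weight has to be frozen to remove the scaling symmetry.
- **An exponential separation** (Theorem 3.4). On a sigmoid instance of (1), randomly initialized gradient descent succeeds with probability $e^{-\Omega(d)}$. Our own method is trapped there for $e^{\Omega(d)}$ steps if its batches consist of independent ratings.

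Theorem 3.2 settles the dependence on the dimension, but not on the width or the conditioning. Its proof waits for a rare sequence of items and uses compactness, so its constant is very large and not explicit.

### 1.1 Related work

*Inductive matrix completion*: For the linear model there are guarantees for nonconvex methods [JD13, ZDG18, YM26], and the landscape is benign [ZN22]. The closest work on the nonlinear model is [ZSJD18].

*Neural networks*: Moment methods recover vector-valued two-layer ReLU networks under Gaussian or symmetric inputs [BJW19, GKLW19]. Unlike our bound, theirs are polynomial in $k$. Global results for gradient methods typically use overparameterization or nearly orthogonal neurons [CB18, LMZ20, RNWL25]. At the exact width, one neuron is well understood [YS20], and two ReLU neurons under Gaussian inputs were analyzed recently [LLWW26]. Spurious minima occur at larger widths [SS18] and can survive overparameterization [ZBGL26].

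Our single-unit estimate follows the argument of [YS20]. Rare examples that activate one unit appear in the fixed-parameter algorithm of [BJW19], and resemble the anchors of [AGKM12]. Our method never has to recognize such examples. Our trap is a minimum with coinciding units, of the type studied in [FA00].

*Noisy gradient methods*: In high dimension, SGD on independent examples is tracked by deterministic equations [SS95]. Generic bounds for Langevin dynamics are exponential in the dimension [RRT17]. Wojtowytsch [Woj23] showed that noise which scales with the loss can carry SGD to a global minimum and then leave it there. We use this two-part scheme. The new ingredient is a bound on the hitting time that is independent of the dimension.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or a tuple of parameters, and $\|\cdot\|_q$ for the $L^q$ norm of a function of the features. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, in the sense of Definition 3.1.

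**Roadmap.** Section 2 gives the model and the algorithm. Section 3 states the results. Appendix C outlines the proofs, and Appendices D–F give them in full.

## 2 Problem Formulation

We use a model that contains (1). Fix a *wiring* $\mathcal J\subseteq\{(j,l):1\le l<j\le k\}$. The user tower has parameters $U=[u_1,\dots,u_k]\in\mathbb R^{d\times k}$ and $W\in\mathbb R^{k\times k}$, with $W$ supported on $\mathcal J$. It computes
$$p_j(x)=u_j^\top x+\sum_{l<j}W_{jl}h_l(x),\qquad h_j(x)=\phi(p_j(x)).$$
The item tower computes $g(y)\in\mathbb R^k$ in the same way from parameters $(V,W')$. For $\theta=(U,W,V,W')$, the predicted rating is
$$f_\theta(x,y)=h(x)^\top g(y).$$

The empty wiring gives (1). Other wirings give towers of depth up to $k$, in which every unit reads the features and appears in the embedding. The ratings are $A=f_{\theta^*}$, and stars mark quantities computed at $\theta^*$. Let $r_\theta=f_\theta-A$ and $L(\theta)=\frac12\mathbb E\,r_\theta^2$.

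For $R\ge1$, let $\Theta$ be the set of parameters in which all columns of $U,V$ have norm at most $R$ and all entries of $W,W'$ lie in $[-R,R]$. Let $\Pi$ be the Euclidean projection onto $\Theta$. We take $d\ge2k$ and assume the following.

**(A1) Activation.** Either $\phi$ is the sigmoid, tanh, or a leaky ReLU with negative-side slope in $(0,1)$, or $\phi$ is ReLU and $\mathcal J=\emptyset$. At a kink, $\phi'$ denotes the left derivative.

**(A2) Full rank.** $\theta^*\in\Theta$, and the smallest singular values satisfy $\sigma_k(U^*),\sigma_k(V^*)\ge1/R$.

**(A3) Features.** Users and items are independent. There are a number $K$ and a continuous positive function $m$ such that, for every $P\in\mathbb R^{d\times 2k}$ with orthonormal columns, the densities of $P^\top x$ and $P^\top y$ at $z$ lie between $m(\|z\|)$ and $Ke^{-\|z\|/K}$.

Assumption (A3) holds for standard Gaussian features. It also holds for any subexponential random vector plus independent Gaussian noise of fixed variance.

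**Algorithm 1 (SGD with row and column batches).** The inputs are a batch size $b$, a step size $\eta$, a perturbation level $\gamma$ and a point $\theta_0\in\Theta$. One step from $\theta$ uses fresh users and items, as follows.

1. Draw one item $y$ and users $x_1,\dots,x_b$. Set $G_{U,W}=\frac1b\sum_i r_\theta(x_i,y)\nabla_{U,W}f_\theta(x_i,y)$.
2. Draw one user $x$ and items $y_1,\dots,y_b$. Set $G_{V,W'}=\frac1b\sum_i r_\theta(x,y_i)\nabla_{V,W'}f_\theta(x,y_i)$.
3. Draw a pair $(x_0,y_0)$. Let $\Xi$ have independent $\mathcal N(0,1/d)$ entries in the coordinates of $U,V$, and zeros elsewhere. With $G=(G_{U,W},G_{V,W'})$, move to
$$\theta^+=\Pi\big(\theta-\eta G+\eta\gamma\, r_\theta(x_0,y_0)\,\Xi\big).$$

The vector $G$ is an unbiased estimate of $\nabla L$. Some perturbation is necessary, because identical units would otherwise remain identical. The algorithm has no phases, restarts or schedules.

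**Theorem 2.1 (Informal Recovery Guarantee).** *For constant $k$ and $R$, Algorithm 1 recovers the ground truth to accuracy $\epsilon$ from any starting point. It uses $O(d\log(1/\epsilon))$ ratings and $O(d^2\log(1/\epsilon))$ arithmetic operations.*

For comparison we also use the sampling model of [ZSJD18]. There one draws $n_1$ users and $n_2$ items, and then a multiset $\Omega$ of pairs among them, uniformly with replacement. The empirical risk is $L_\Omega=\frac1{2|\Omega|}\sum_{\Omega}r_\theta^2$.

## 3 Main Results

**Definition 3.1.** Let $\mathcal S=\{\theta\in\Theta:f_\theta\equiv A\}$ and $D(\theta)=\operatorname{dist}(\theta,\mathcal S)$. A *constant* is a positive number that depends only on $k,R,\phi,K,m$. If $\mathcal J\ne\emptyset$, it may also depend on $\mathcal J$ and on the $k\times k$ matrices $U^{*\top}U^*$, $V^{*\top}V^*$, $W^*$, $W'^*$. It never depends on $d$.

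For model (1), Lemma D.1 shows that $\mathcal S$ contains only the obvious copies of $\theta^*$. They are obtained by permuting the units and replacing $(u_j^*,v_j^*)$ by $(c_ju_j^*,v_j^*/c_j)$. Here $c_j=1$ for the sigmoid, $c_j=\pm1$ for tanh, and $c_j>0$ for ReLU and leaky ReLU. For every wiring, the error on new users and items satisfies $\|r_\theta\|_2\lesssim D(\theta)$.

### 3.1 Global Convergence with Row and Column Batches

**Theorem 3.2 (Global Convergence).** *Assume (A1)–(A3). There are constants $\eta_0,\lambda$ such that, for all $\eta\in(0,\eta_0]$ and $\gamma\in(0,1]$, there is a constant $T_0=T_0(\eta,\gamma)$ with the following property. For every $d\ge 2k$, $b\ge d$, $\theta_0\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the iterates of Algorithm 1 satisfy*
$$D(\theta_t)\le(1-\lambda\eta)^{t-T}\qquad\text{for all }t\ge T:=T_0\log(3/\delta).$$

**Remark.** With $b=d$, a step reads $2d+1$ ratings, which gives Theorem 2.1. The linear dependence on $d$ is optimal, since $U^*$ is undetermined in directions orthogonal to all observed users. The ratings must be arranged in rows and columns of length $d$. A uniform sample of the same total size does not contain such rows.

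### 3.2 Local Linear Convergence of Plain Gradient Descent

**Theorem 3.3.** *Assume (A1)–(A3) and $2\theta^*\in\Theta$. Let $\theta_{t+1}=\theta_t-\eta\nabla L_{\Omega_t}(\theta_t)$, where $\eta\le\eta_0$ and each step uses a fresh sample with $n_1,n_2,|\Omega_t|\ge d$. There is a constant $c$ such that if $\|\theta_0-\theta^*\|\le c\delta$, then with probability at least $1-\delta$ we have $D(\theta_t)\le(1-\lambda\eta)^t$ for all $t$.*

**Remark.** This answers the question of [ZSJD18] about ReLU, with the same resampling that they use for the sigmoid.

### 3.3 Ordinary Batches Fail from Random Initialization

Call $\theta$ *uninformative* if $\mathbb E\,r_\theta^2\ge0.99\operatorname{Var}(A)$.

**Theorem 3.4.** *Consider model (1) with the sigmoid and standard Gaussian features. Fix $k\ge14$ and $\bar\alpha\ge1$. There are positive numbers $R,C,c,\eta_1,\gamma_1,T_1$, depending only on $k$ and $\bar\alpha$, such that for every $d\ge C$ some ground truth satisfying (A2) has the following properties. Let $\eta\le\eta_1$, and let the columns of $\theta_0$ be independent $\mathcal N(0,\alpha^2I/d)$ vectors with $\alpha\le\bar\alpha$.*

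*(a) Suppose $n_1,n_2,|\Omega|\ge Cd\log d$. With probability at least $1-d^{-10}$ over the sample, the following holds with probability at least $1-e^{-cd}$ over $\theta_0$. Every iterate of gradient descent on $L_\Omega$ with $t\ge T_1/\eta$ is uninformative.*

*(b) Run Algorithm 1 with $b\ge Cd$ and $\gamma\le\gamma_1$, but let each batch consist of $b$ independent user–item pairs. With probability at least $1-e^{-cd}$, every iterate with $T_1/\eta\le t\le e^{cd}$ is uninformative.*

**Remark.** Theorem 3.2 applies to this instance with the same $b,\gamma,R$ and the same small $\eta$. Thus the shape of the batch alone changes the number of steps from $e^{\Omega(d)}$ to $O(1)$. By (a), polynomially many restarts do not rescue gradient descent. In the example $\sigma_k(U^*)=\sigma_k(V^*)$ is a small constant. The normalization $\sigma_k=1$ of [ZSJD18] corresponds to rescaling the features.

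## 4 Conclusion

In a two-tower model, a batch taken from one row or column of the rating matrix carries noise that does not fade with the dimension. We showed that this noise makes SGD globally convergent with $O(d\log(1/\epsilon))$ ratings, including on an instance where ordinary batches need exponential time.

It remains open whether a gradient method can achieve this with polynomial dependence on $k$ and $R$. Our analysis also leaves out noisy ratings, deep ReLU towers, and deep towers without skip connections.

# Appendix

## A Notation

The letters $c,C$ denote constants that may change from line to line. A dot denotes the derivative in a parameter direction $\Delta$, as in $\dot f=\langle\nabla f_\theta,\Delta\rangle$. The coordinate vectors are $e_1,e_2,\dots$. Every statement about the user tower also holds for the item tower.

## B Preliminaries

**Fact B.1.** The map from $z=U^\top x$ to $p$ is a bijection of $\mathbb R^k$ with inverse $z=p-W\phi(p)$. It is a composition of shears, so it preserves volume. If $U$ has rank $k$, then $p(x)$ takes every value in $\mathbb R^k$, and $h_1,\dots,h_k$ are linearly independent.

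**Fact B.2.** Let $\theta\in\Theta$, and let $\Delta$ be a direction. Choose $P$ as in (A3) whose range contains the columns of $U$ and of the $U$-part of $\Delta$. Put $N_x=1+\|P^\top x\|$, and define $N_y$ likewise. Induction on $j$ gives
$$|p_j|+|h_j|\lesssim N_x,\qquad |\dot p_j|+|\dot h_j|\lesssim\|\Delta\|N_x,\qquad\|\nabla h_j\|\lesssim1+\|x\|.$$
If $\theta-\Delta\in\Theta$, the middle bound also holds for the differences of $p_j$ and $h_j$ between $\theta$ and $\theta-\Delta$. In that bound, only the part of $\Delta$ belonging to units $1,\dots,j$ counts. By (A3), each moment of $N_x$ is bounded by a constant, and $\mathbb E\|x\|^4\lesssim d^2$.

**Lemma B.3.** *For a function $\chi(x)$ and $a\in\mathbb R^k$, let*
$$\Gamma(\chi,a)=\frac1b\sum_{i=1}^b\chi(x_i)\,\nabla_{U,W}(a^\top h)(x_i).$$
*If $b\ge d$, then $\mathbb E\|\Gamma(\chi,a)\|^2\lesssim\|a\|^2\|\chi\|_4^2$. Moreover, $\mathbb E\|G\|^2\lesssim D(\theta)^2$.*

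*Proof.* Testing against unit directions and using Fact B.2 gives $\|\mathbb E\Gamma\|\lesssim\|a\|\|\chi\|_2$. The variance is at most $Cb^{-1}\|a\|^2\,\mathbb E[\chi^2(1+\|x\|)^2]\lesssim\|a\|^2\|\chi\|_4^2$.

For the second claim, note that
$$G_{U,W}=\Gamma\big(g(y)^\top h-g^*(y)^\top h^*,\ g(y)\big).\tag{2}$$
The first argument is $r_\theta(\cdot,y)$. Comparing $\theta$ with its nearest point in $\mathcal S$ gives $|r_\theta|\lesssim D(\theta)N_xN_y$. Apply the first claim and average over $y$. ∎

We use four classical results.

- **Hoffman's bound** [Hof52]. If a system $Bs\le v$ is feasible and $s=0$ violates each inequality by at most $\delta$, then it has a solution of norm at most $C(B)\delta$.
- **Anderson's inequality** [And55]. Shifting a centered Gaussian vector does not increase its probability of lying in a centered ball.
- **Hoeffding's two-sample inequality** [Hoe63]. If $|X|\le M$, the average of $X(x_i,y_j)$ over all $n_1n_2$ pairs deviates from its mean by $\epsilon$ or more with probability at most $2\exp(-\min(n_1,n_2)\epsilon^2/(2M^2))$.
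- **Scale mixtures** [AM74]. A logistic random variable has the law of $SZ$, where $Z$ is standard normal and $S>0$ is independent of $Z$.

## C Proof Sketch

The proof of Theorem 3.2 has three steps.

1. We show that $\|r_\theta\|_2\gtrsim D(\theta)$ on all of $\Theta$. This gives contraction near $\mathcal S$, and it keeps the perturbation alive away from $\mathcal S$.
2. We show that the chain comes near $\mathcal S$ within a bounded number of steps, with probability bounded below.
3. Each visit has probability at least $3/4$ of leading to convergence, and a visit that fails does so quickly.

**Challenges.** In the second step, the user tower must move in a prescribed direction of $\mathbb R^{dk}$, on an event whose probability does not depend on $d$. By (2), if $g(y)\approx g^*(y)\approx\beta e_j$, the update is a gradient step on $\mathbb E(h_j-h_j^*)^2$. For a suitable $j$, this step decreases $\|\theta-\theta^*\|$.

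Such items have non-negligible probability if $[V^*,V]$ is far from singular. A perturbation of size $\nu$ maintains this property and costs $O(\nu^2)$ in squared distance. A gradient step of size $\nu$ gains $\Omega(\nu^{7/4})$, which is larger.

## D The Risk and Its Minimizers

### D.1 Exact solutions

**Lemma D.1.** *If $\theta\in\mathcal S$, then $U,V$ have the same column spaces as $U^*,V^*$, and $\sigma_k(U),\sigma_k(V)\gtrsim1$. If $\mathcal J=\emptyset$, then $\theta$ is one of the copies described after Definition 3.1.*

*Proof.* By Fact B.1, the functions $A(\cdot,y)$ span the $k$-dimensional space $\operatorname{span}(h_i^*)$. They lie in $\operatorname{span}(h_j)$, so the two spaces are equal.

Let $w$ be orthogonal to the columns of $U$. Then $h^*(x+w)=h^*(x)$ for all $x$. Choose $x$ with all $p_i^*(x)>0$. It follows that $p^*(x+w)=p^*(x)$, and so $U^{*\top}w=0$. This proves that the column spaces are equal. In Gram–Schmidt coordinates on these spaces, $\mathcal S$ is a compact set that does not depend on $d$. The bound on $\sigma_k$ follows when $\mathcal J\neq\emptyset$.

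Now let $\mathcal J=\emptyset$. Writing $u_j=U^*a$ with $a\ne0$, we have $\phi(a^\top z)=\sum_ic_i\phi(z_i)$ for all $z$. The mixed second derivatives of the right side vanish as distributions, and $\phi$ is not affine. Hence $a$ has exactly one nonzero entry $a_i$, and $\phi(a_iz_i)=c_i\phi(z_i)$.

This forces $a_i=c_i$, with value $1$ for the sigmoid, $\pm1$ for tanh, and any positive value for (leaky) ReLU. The same holds for the item tower. The products $h_i^*g_l^*$ are linearly independent, so the two towers use the same permutation and reciprocal factors. Finally, $\theta\in\Theta$ implies $|c_i|\in[R^{-2},R^2]$, and so $\sigma_k\ge R^{-3}$. ∎

For (leaky) ReLU and $s\in\mathbb R^k$, let $s\cdot\theta$ be obtained by multiplying
$$u_j\text{ by }e^{s_j},\qquad W_{jl}\text{ by }e^{s_j-s_l},\qquad v_j\text{ by }e^{-s_j},\qquad W'_{jl}\text{ by }e^{s_l-s_j}.$$
This leaves $f_\theta$ unchanged. For the sigmoid and tanh, put $s\cdot\theta=\theta$. The *orbit* of $\theta$ is $\{s\cdot\theta:s\in\mathbb R^k\}$. It is closed if all columns of $U,V$ are nonzero.

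**Lemma D.2.** *If $U,V$ have rank $k$ and $\dot f=0$ almost everywhere, then $\Delta$ is tangent to the orbit of $\theta$.*

*Proof.* We have $\dot h(x)^\top g(y)=-h(x)^\top\dot g(y)$. Evaluate this at $k$ items with independent embeddings. It follows that each $\dot h_j=\phi'(p_j)\dot p_j$ is a linear combination of $\phi(p_1),\dots,\phi(p_k)$.

Suppose inductively that $\dot h_l=s_lh_l$ for $l<j$. Since $\dot h_j$ depends only on $U^\top x$, we have $\dot u_j=Ua$ for some $a$. By Fact B.1,
$$\dot p_j=\sum_l\big(a_lp_l+a_l'\phi(p_l)\big),\qquad a'_l=\mathbf 1_{l<j}\,(\dot W_{jl}+s_lW_{jl})-\sum_ia_iW_{il}.$$
The product $\phi'(p_j)\dot p_j$ is a sum of univariate functions, and $\phi'$ is not constant. So each summand with $l\ne j$ is constant, which means $a_l=a'_l=0$. Then $a_j'=0$ as well. With $s_j=a_j$, we obtain
$$\dot u_j=s_ju_j,\qquad\dot W_{jl}=(s_j-s_l)W_{jl},\qquad\dot h_j=s_jp_j\phi'(p_j).$$

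For (leaky) ReLU, the last expression equals $s_jh_j$. For the sigmoid and tanh, $p\phi'(p)$ is not a multiple of $\phi(p)$, as one sees by letting $p\to\infty$. In that case $s_j=0$. This completes the induction.

In the same way $\dot g_j=s'_jg_j$. Then $\sum_j(s_j+s_j')h_jg_j=0$, so $s'=-s$. ∎

### D.2 A global error bound

**Lemma D.3.** *For all $\theta\in\Theta$, we have $\|r_\theta\|_2\gtrsim D(\theta)$.*

*Proof.* Express $U^*$ and $U$ in an orthonormal frame of $2k$ vectors that begins with the Gram–Schmidt basis of $U^*$. Do the same for $V^*$ and $V$. By Lemma D.1, this does not change $D(\theta)$. By (A3), $\|r_\theta\|_2\ge\|r_\theta\|_{L^2(\mu)}$, where
$$d\mu=m(\|x\|)\,m(\|y\|)\,dx\,dy\quad\text{on }\mathbb R^{2k}\times\mathbb R^{2k}.$$
It therefore suffices to treat dimension $2k$ and the fixed measure $\mu$.

Suppose that $\theta_n\in\Theta\setminus\mathcal S$ and $\|r_{\theta_n}\|_{L^2(\mu)}=o(D(\theta_n))$. Along a subsequence, $\theta_n\to\bar\theta$, and $\bar\theta\in\mathcal S$. Let $\bar\theta_n$ be a point of the orbit of $\bar\theta$ nearest to $\theta_n$. Then $\delta_n=\|\theta_n-\bar\theta_n\|$ is positive and tends to $0$. Along a further subsequence, $(\theta_n-\bar\theta_n)/\delta_n$ converges to a unit vector $\Delta$ orthogonal to the orbit at $\bar\theta$.

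For almost every $(x,y)$, no preactivation vanishes at $\bar\theta$, so $f_\theta(x,y)$ is $C^1$ near $\bar\theta$. Hence $r_{\theta_n}/\delta_n\to\dot f$ almost everywhere. Fatou's lemma and Lemma D.2 give
$$\liminf_n\ \|r_{\theta_n}\|_{L^2(\mu)}/\delta_n>0.$$

To reach a contradiction, we show that $D(\theta_n)=O(\delta_n)$. For the sigmoid and tanh this is immediate. For (leaky) ReLU, take logarithms in the condition $s\cdot\bar\theta_n\in\Theta$. It becomes a feasible system of linear inequalities in $s$ with coefficients in $\{0,\pm1\}$. The point $s=0$ violates each inequality by at most $\delta_n/R$. Hoffman's bound gives a solution with $\|s\|=O(\delta_n)$, and $s\cdot\bar\theta_n\in\mathcal S$.

When $\mathcal J=\emptyset$, the constant must also be uniform over ground truths. Let these vary along the sequence too, with $\theta_n^*\to\theta^*$. By Lemma D.1, $\bar\theta$ is the image of $\theta^*$ under a permutation and a rescaling. In defining $\bar\theta_n$, use the orbit of the image of $\theta_n^*$ under the same map. This orbit meets $\Theta$, and the rest of the argument is unchanged. ∎

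### D.3 Local linear convergence

**Lemma D.4.** *Let $\theta\in\Theta$, $\theta^\circ\in\mathcal S$ and $\delta=\|\theta-\theta^\circ\|\le1$. Then*
$$\big\|\langle\nabla f_\theta,\theta-\theta^\circ\rangle-r_\theta\big\|_2\lesssim\delta^{9/8}.$$

*Proof.* Let $N=N_x+N_y$. If no preactivation meets a kink along the segment from $\theta^\circ$ to $\theta$, then the second derivative of $f$ along the segment is $O(\delta^2N^2)$. The expression inside the norm obeys the same bound. In every case it is $O(\delta N^2)$.

A kink can be met only if some preactivation at $\theta^\circ$ has absolute value at most $C\delta N$. Put $M=\delta^{-1/(2k)}$. Then $\Pr(N>M)\lesssim\delta^{1/2}$.

When $N\le M$, the condition confines the preactivation vector of one tower to a set of volume $O(\delta M^k)=O(\delta^{1/2})$. This vector has bounded density, by (A3), Lemma D.1 and Fact B.1. So a kink is met with probability $O(\delta^{1/2})$. Hölder's inequality finishes the proof. ∎

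**Lemma D.5.** *There are constants $\rho,\eta_0,\lambda\le1/2$ with the following property. Let $\eta\le\eta_0$, $\gamma\le1$ and $q=1-\lambda\eta$. Start Algorithm 1 with $D(\theta_0)\le\rho$, and let $F$ be the first time $t$ at which $D(\theta_t)>\rho q^t$. Then*
$$\Pr(F<\infty)\le\frac{D(\theta_0)^2}{\rho^2},\qquad\mathbb E\big[D(\theta_t)^2;F\ge t\big]\le q^{4t}D(\theta_0)^2,\qquad\Pr(F=t)\le q^{2t}.$$

*Proof.* Let $D=D(\theta)\le\rho$, and let $\theta^\circ$ be a nearest point of $\mathcal S$. For small $\rho$, Lemmas D.3 and D.4 give
$$\langle\mathbb EG,\theta-\theta^\circ\rangle\ge\|r_\theta\|_2\big(\|r_\theta\|_2-CD^{9/8}\big)\ge cD^2.$$
The perturbation is centered and independent of $G$. Its second moment is $2k\eta^2\gamma^2\|r_\theta\|_2^2\lesssim\eta^2D^2$. The projection does not increase the distance to $\theta^\circ$. By Lemma B.3, for suitable $\eta_0$ and $\lambda$,
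$$\mathbb E\,D(\theta^+)^2\le(1-2c\eta+C\eta^2)D^2\le q^4D^2.$$

Iterating gives the second claim, and Markov's inequality gives the third. The process $q^{-2t}D(\theta_t)^2$, stopped at $F$, is a nonnegative supermartingale. Its maximal inequality gives the first claim. ∎

**Proof of Theorem 3.3.** Let $G=\nabla L_\Omega$. Two distinct draws in $\Omega$ share a user or an item with probability at most $1/n_1+1/n_2$. Otherwise they are independent. Hence
$$\mathbb E\|G\|^2\le\|\mathbb EG\|^2+\Big(\frac1{|\Omega|}+\frac1{n_1}+\frac1{n_2}\Big)\mathbb E\|r_\theta\nabla f_\theta\|^2\lesssim D(\theta)^2.$$
Lemma D.5 uses only this bound and the mean of $G$. After decreasing $\eta_0$ if needed, it therefore applies to projected gradient descent.

We get $\Pr(F<\infty)\lesssim D(\theta_0)^2$. The expected total length of the gradient steps before time $F$ is at most $C\eta\sum_tq^{2t}D(\theta_0)\lesssim D(\theta_0)$. If $c$ is small, then with probability at least $1-\delta$ we have $F=\infty$ and total length below $R/4$. Since $2\theta^*\in\Theta$, the projection never acts on this event. ∎

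## E Global Convergence

Call $\theta$ *$\nu$-spread* if each $u_j$ is at distance at least $\nu$ from the span of the columns of $U^*$ and $u_1,\dots,u_{j-1}$, and the same holds for $V$.

### E.1 One item can select one unit

**Lemma E.1.** *For all $\nu,\zeta>0$ there is a constant $c(\nu,\zeta)$ such that, if $\theta\in\Theta$ is $\nu$-spread and $a,a^*\in[0,1/2]^k$, then*
$$\Pr\big(\|g(y)-a\|\le\zeta,\ \|g^*(y)-a^*\|\le\zeta\big)\ge c(\nu,\zeta).$$

*Proof.* The interval $[0,1/2]$ lies in the closure of the range of $\phi$. By Fact B.1, some value $z\in\mathbb R^{2k}$ of $[V^*,V]^\top y$ gives both embeddings to within $\zeta/2$. Its norm is bounded in terms of $\zeta$. The towers are Lipschitz in this value, so the event holds on a ball of radius $c\zeta$ around $z$.

The matrix $[V^*,V]$ has bounded norm, and its Gram determinant is at least $(\nu/R)^{2k}$. Its smallest singular value is therefore bounded below in terms of $\nu$. By (A3), the density of $[V^*,V]^\top y$ on the ball is bounded below in terms of $\nu$ and $\zeta$. ∎

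### E.2 Fitting one unit approaches the ground truth

Define
$$H_j=\mathbb E_x\big[(h_j-h_j^*)\,\langle\nabla h_j,\theta-\theta^*\rangle\big].$$

**Lemma E.2.** *Suppose that $\theta\in\Theta$ is $\nu$-spread with $\nu\le1$, and that $\|(U,W)-(U^*,W^*)\|\ge\rho/3$. Then $\max_jH_j\gtrsim\nu^{3/4}$.*

*Proof.* **Strictly increasing activations.** Take $\Delta=\theta-\theta^*$. Let $\delta_j$ be the norm of its part belonging to $u_j$ and row $j$ of $W$. Put
$$\ell_j=(u_j-u_j^*)^\top x+\sum_{l<j}(W_{jl}-W^*_{jl})h_l^*.$$
By Fact B.2, both $p_j-p_j^*$ and $\dot p_j$ differ from $\ell_j$ by at most $CN_x\sum_{l<j}\delta_l$. The integrand of $H_j$ equals $\omega\,(p_j-p_j^*)\,\dot p_j$, where
$$\omega=\phi'(p_j)\int_0^1\phi'\big(p_j^*+s(p_j-p_j^*)\big)\,ds\in(0,1].$$
Therefore $H_j\ge\frac12\mathbb E[\omega\ell_j^2]-C\sum_{l<j}\delta_l^2$.

The coordinates of $P^\top x$ and the functions $h_1^*,\dots,h_k^*$ are linearly independent on a ball of constant radius. Indeed, by Fact B.1 they span the same space as the functions $p_l^*$, the functions $\phi(p_l^*)$, and $k$ coordinates orthogonal to $U^*$. On that ball, both $\omega$ and the density of $P^\top x$ are bounded below. Hence
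$$H_j\ge c\,\delta_j^2-C\sum_{l<j}\delta_l^2.$$
Induction on $j$ gives $\delta_j^2\lesssim\max(0,H_1,\dots,H_k)$. Since $\sum_j\delta_j^2\ge\rho^2/9$, we obtain $\max_jH_j\gtrsim1$.

**ReLU.** Choose $j$ with $\|u_j-u_j^*\|\gtrsim1$, and drop the index. The integrand of $H_j$ is nonnegative. Let $\vartheta$ be the angle between $u$ and $-u^*$. In the plane of these two vectors, the density of the projection of $x$ is bounded below on the unit disc.

The sector $\{u^\top x>0,\ u^{*\top}x>0\}$ has opening $\vartheta$. On it the integrand equals $((u-u^*)^\top x)^2$. This gives $H_j\gtrsim\vartheta^3$, which suffices if $\vartheta\ge\pi/2$.

If $\vartheta<\pi/2$, consider the sector of opening $\pi/4$ centered on the bisector of $u$ and $-u^*$. There the integrand is at least $(u^\top x)\,|u^{*\top}x|\gtrsim\|u\|\,|x|^2$, where $|x|$ is the norm of the planar projection. Hence $H_j\gtrsim\|u\|$. Since $\theta$ is spread, $\|u\|\sin\vartheta\ge\nu$. Thus
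$$H_j\gtrsim\max(\vartheta^3,\nu/\vartheta)\ge\nu^{3/4}.\qquad∎$$

### E.3 The perturbation keeps the iterates spread

**Lemma E.3.** *For every constant $C_1$ there is a constant $c_1$ with the following property. Let $\|\tilde\theta\|\le C_1$ and $0<|\sigma|\le C_1$. With probability at least $1/4$, the point $\theta^+=\Pi(\tilde\theta+\sigma\Xi)$ is $c_1|\sigma|$-spread and*
$$\|\theta^+-\theta^*\|^2\le\|\tilde\theta-\theta^*\|^2+16k\sigma^2.$$

*Proof.* We have $\langle\sigma\Xi,\tilde\theta-\theta^*\rangle\le0$ with probability at least $1/2$, and $\|\Xi\|^2\le16k$ with probability at least $7/8$. These two events imply the displayed inequality.

Reveal the columns of $\Xi$ in order. Before projection, each distance in the definition of spread is the norm of a shifted Gaussian vector. This vector has $n\ge d-2k+1\ge d/(2k)$ coordinates, each of variance $\sigma^2/d$. We have $\Pr(\chi_n^2\le\epsilon n)\le\sqrt{e\epsilon}$ for all $n\geq1$. By Anderson's inequality, all $2k$ distances exceed $c|\sigma|$ with probability at least $7/8$.

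Finally, when $\|\Xi\|^2\le16k$, the projection multiplies each column by a factor in $[c,1]$. This does not change any span. ∎

### E.4 Hitting time

**Lemma E.4.** *Fix $\eta\le\eta_0$ and $\gamma\in(0,1]$. There are constants $N_0,c_0$, depending also on $\eta$ and $\gamma$, such that from any point of $\Theta$ the chain reaches $\{D\le\rho/2\}$ within $N_0$ steps with probability at least $c_0$.*

*Proof.* We will fix a small $\nu>0$, depending on $\eta$ and $\gamma$.

**The first step.** Suppose $D(\theta)>\rho/2$. Then $\|r_\theta\|_2\gtrsim1$ by Lemma D.3, and $\|r_\theta\|_4\lesssim1$. By the Paley–Zygmund and Markov inequalities, $|r_\theta(x_0,y_0)|\in[c,C]$ with constant probability. Independently, $\|G\|\le C$ with probability at least $1/2$.

Apply Lemma E.3, with $C_1$ large enough for these bounds and at least $3\max_{\Theta}\|\theta\|$. If $\nu\le c\eta\gamma$, the next iterate is $\nu$-spread with constant probability.

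**A step from a spread point.** Suppose $\theta$ is $\nu$-spread and $D(\theta)>\rho/2$. One of the towers is at distance at least $\rho/3$ from its true value. By symmetry, assume it is the user tower. Take $j$ from Lemma E.2 and put $\beta=\sqrt{\nu/\eta}$. For small $\nu$ we have $\beta\le1/2$.

Condition on an item $y$ and a user $x$ such that

- $g(y)$ and $g^*(y)$ are within $\nu^2$ of $\beta e_j$;
- $h(x)$ and $h^*(x)$ are within $\nu^2$ of $0$.

By Lemma E.1, this event has probability bounded below in terms of $\nu$. By (2), Lemma B.3 and the bilinearity of $\Gamma$,
$$\eta G=\big(\nu\,\Gamma(h_j-h_j^*,e_j),\ 0\big)+\mathrm{err},\qquad\mathbb E\|\mathrm{err}\|^2\lesssim\nu^4.$$

Let $\tilde\theta=\theta-\eta G$ and $X=\|\theta-\theta^*\|^2-\|\tilde\theta-\theta^*\|^2$. For small $\nu$, averaging over the two batches gives
$$\mathbb EX\ge2\nu H_j-C\nu^2\ge2c_2\nu^{7/4},$$
where the constant $c_2$ does not depend on $\nu$. Since $X\le\operatorname{diam}(\Theta)^2$, we have $X\ge c_2\nu^{7/4}$ with probability at least $c\nu^{7/4}$.

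Next put $s=\nu/(c_1\eta\gamma)$, which is at most $1/8$ for small $\nu$. Apply Lemma E.1 to $x_0$ and $y_0$, with a tolerance much smaller than $s$ and the targets
$$h(x_0)\approx0,\qquad g(y_0)\approx0,\qquad h^*(x_0)\approx\tfrac12e_1,\qquad g^*(y_0)\approx4se_1.$$
With probability bounded below in terms of $\nu$ and $s$, we get $|r_\theta(x_0,y_0)|\in[s,3s]$. This event is independent of $G$. On it, $\sigma=\eta\gamma\,r_\theta(x_0,y_0)$ satisfies $\nu\le c_1|\sigma|\le3\nu$.

By Lemma E.3, with further probability at least $1/4$, the point $\theta^+$ is again $\nu$-spread and
$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-c_2\nu^{7/4}+C\nu^2\le\|\theta-\theta^*\|^2-\tfrac12c_2\nu^{7/4}.$$
The last inequality holds for small $\nu$, which we now fix.

**Conclusion.** Each such step has probability bounded below, independently of $d$, $b$ and $\theta$. At most $2\operatorname{diam}(\Theta)^2/(c_2\nu^{7/4})$ of them can occur in a row before the chain enters $\{D\le\rho/2\}$. ∎

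**Proof of Theorem 3.2.** Divide the run into attempts. An attempt waits $\tau$ steps until $D\le\rho/2$. It then runs for the time $F$ of Lemma D.5, and it succeeds if $F=\infty$.

By Lemma E.4, $\Pr(\tau>nN_0)\le(1-c_0)^n$. By Lemma D.5, $\Pr(F<\infty)\le1/4$ and $\Pr(F=t)\le q^{2t}$. These bounds hold conditionally on the past. We can therefore choose $T_0$ such that, conditionally on the past,
$$\mathbb E\,e^{\tau/T_0}\le\frac32,\qquad\mathbb E\big[e^{F/T_0};F<\infty\big]\le\frac14+\sum_{t\geq1}(e^{t/T_0}-1)q^{2t}\le\frac13.$$

Almost surely some attempt succeeds. Let $T'$ be the time at which its waiting period ends. Summing over the number of failed attempts gives
$$\mathbb E\,e^{T'/T_0}\le\frac32\sum_{n\ge0}2^{-n}=3.$$
So $T'\le T_0\log(3/\delta)$ with probability at least $1-\delta$. For all $t\ge T'$ we have $D(\theta_t)\le q^{t-T'}$. ∎

## F A Trap for Ordinary Batches

In this section, constants depend only on $k$ and $\bar\alpha$, and $Z,Z'$ are independent standard normal variables. Let $\psi(w)=2\phi(w)-1=\tanh(w/2)$, and define
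$$\Phi_{u,v}=\psi(u^\top x)+\psi(v^\top y)+\psi(u^\top x)\psi(v^\top y),\qquad\Psi_\theta=\sum_j\Phi_{u_j,v_j}=4f_\theta-k.$$
The three kinds of terms have mean zero and are mutually orthogonal. The derivatives of $\theta\mapsto\Psi_\theta\in L^2$ of each order are bounded uniformly in $\theta$ and $d$.

We first build a trap for a ground truth of rank one. We then perturb it to full rank.

### F.1 A strict local minimum

**Lemma F.1.** *For every small enough $\epsilon>0$, and then every small enough $a>0$, there is a parameter $\theta^0$ with the following properties.*

1. *Its columns are multiples of $e_1$. The function $\Psi^0=\Psi_{\theta^0}$ is symmetric in $x$ and $y$, and $c\epsilon\le\|\Psi^0\|_2\le C\epsilon$.*
2. *Let $\bar\theta$ have all columns equal to $ae_1$, and let $L^0(\theta)=\frac1{32}\|\Psi_\theta-\Psi^0\|_2^2$. Then $\nabla L^0(\bar\theta)=0$ and $\nabla^2L^0(\bar\theta)\succeq\lambda_0I$, where $\lambda_0>0$ does not depend on $d$.*

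*Proof.* Write $s=e_1^\top x$ and $s'=e_1^\top y$. For odd $n$, let $\mu_n(z)=\mathbb E\,\psi^{(n)}(\sqrt zZ)$, so that $\mu_n'=\mu_{n+2}/2$. Let $\mathrm{He}_n$ be the monic Hermite polynomial. Gaussian integration by parts gives
$$\mathbb E\big[\mathrm{He}_n(s)\,\psi(u^\top x)\big]=(e_1^\top u)^n\,\mu_n(\|u\|^2).\tag{3}$$
From the Taylor series of tanh, $\mu_n'(0)/\mu_n(0)$ equals $-\frac14,\,-1,\,-\frac{17}8$ for $n=1,3,5$.

**Construction.** The derivatives of the three functions $w^n\mu_n(w^2)$ vanish to different orders at $0$, so they are linearly independent. Choose $w_1,w_2,w_3$ at which they form an invertible matrix. Consider
$$\chi(s)=\sum_{i=1}^3\big[\psi((w_i+\xi_i)s)+\psi(-w_is)\big].$$
By the inverse function theorem, we can give its Hermite coefficients of degrees $1,3,5$ any small values. The vector $\xi$ depends continuously on these values, and $\|\chi\|_2$ is comparable to their norm.

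For $\beta\in[25,27]$, choose $\xi$ so that the Hermite expansion of $\bar\chi(s)=\chi(s)-k\psi(as)$ begins with
$$\epsilon\Big[\frac{\beta a^4}{\mu_1(0)}\mathrm{He}_1-\frac{17a^2}{\mu_3(0)}\mathrm{He}_3+\frac5{\mu_5(0)}\mathrm{He}_5\Big].$$

The parameter $\theta^0$ has six units $(we_1,0)$ that produce $\chi(s)$ and six units $(0,we_1)$ that produce $\chi(s')$. It has two units $\pm(a'e_1,a'e_1)$ with $a'=a\sqrt{k/2}$. Its remaining units are zero. Property 1 follows, and
$$\Psi^0-\Psi_{\bar\theta}=\bar\chi(s)+\bar\chi(s')+\mathcal R,\qquad\mathcal R=2\psi(a's)\psi(a's')-k\psi(as)\psi(as').$$
The leading terms of $\mathcal R$ cancel, so $\|\mathcal R\|_2=O(a^4)$.

**The Hessian.** Let $Q(u,v)=\langle\Psi^0-\Psi_{\bar\theta},\Phi_{u,v}\rangle$. Write $u=a\tau e_1+u_\perp$ and $z=\|u_\perp\|^2$, and define $\tau',z'$ from $v$ in the same way. Averaging over the orthogonal coordinates replaces $\psi(u^\top x)$ by $\psi_z(a\tau s)$, where $\psi_z(w)=\mathbb E\,\psi(w+\sqrt zZ)$. This function is odd in $w$ and has bounded derivatives in $(w,z)$ for $z\ge0$.

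We estimate $Q$ in the $C^2$ norm near $(\tau,z,\tau',z')=(1,0,1,0)$. The term $\mathcal R$ contributes $O(a^6)$. The part of $\bar\chi$ of degree at least $7$ is orthogonal to polynomials of degree at most $6$, so it contributes $O(a^7)$. By (3), as $a\to0$, the function $Q/(\epsilon a^5)$ converges in $C^2$, uniformly in $\beta$, to $Q_0(\tau,z)+Q_0(\tau',z')$, where
$$Q_0(\tau,z)=\beta\tau\,\frac{\mu_1(z)}{\mu_1(0)}-17\tau^3\,\frac{\mu_3(z)}{\mu_3(0)}+5\tau^5\,\frac{\mu_5(z)}{\mu_5(0)}.$$
At $(1,0)$ we have
$$\partial_\tau Q_0=\beta-26,\qquad\partial_\tau^2Q_0=-2,\qquad\partial_zQ_0=-\tfrac18-\tfrac14(\beta-26).$$

By the intermediate value theorem, some $\beta=26+o(1)$ makes $\partial_\tau Q$ vanish at $(1,0,1,0)$. By symmetry, $\partial_{\tau'}Q$ vanishes too. The Hessian of $Q$ in $(u,v)$ at $(ae_1,ae_1)$ consists of a negative definite $2\times2$ block and the blocks $2\partial_zQ\cdot I$ and $2\partial_{z'}Q\cdot I$. It is therefore negative definite, uniformly in $d$.

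Each unit's block of $16\nabla L^0(\bar\theta)$ equals $-\nabla Q=0$. The matrix $16\nabla^2L^0(\bar\theta)$ is a Gram matrix plus $k$ diagonal blocks $-\nabla^2Q$. This proves property 2. ∎

### F.2 Random initialization leads to the minimum

A *symmetric start* is a point $u_j=\alpha\xi_j$, $v_j=\alpha\xi_j'$ with $0\le\alpha\le\bar\alpha$, where $(\xi_j)$ and $(\xi_j')$ are orthonormal families orthogonal to $e_1$. Put $R_0=\bar\alpha\sqrt{2k}$.

**Lemma F.2.** *If $\epsilon$ and $a$ are small enough, the gradient flow of $L^0$ from a symmetric start stays in $\{\|\theta\|\le R_0\}$ and converges to $\bar\theta$. The convergence is uniform in $d$ and in the start.*

*Proof.* By rotation invariance, we may take $\xi_j'=\xi_j$. Let $\bar\xi$ be the average of the $\xi_j$, and consider the subspace
$$\mathcal M=\{\theta:\ u_j=v_j=a_1e_1+a_2\bar\xi+a_3(\xi_j-\bar\xi)\ \text{ for all }j\}.$$
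It is the fixed space of three kinds of orthogonal symmetries of $L^0$: the maps fixing $e_1$ and all $\xi_j$, the simultaneous permutations of units and $\xi_j$, and the exchange of towers. So the flow stays in $\mathcal M$. Its equations there do not depend on $d$. We show that $\bar\theta$ is the only critical point in $\mathcal M$ of norm at most $R_0$.

**Near the origin.** Both $\|\Psi_\theta\|_2^2$ and $\langle\Psi_\theta,\Psi^0\rangle$ are even in $a_3$. Hence they are smooth functions of $(a_1,a_2,z)$, where $z=a_3^2\ge0$. For an even function $E(a_3)$, we have $\partial_zE=\frac12\int_0^1E''(\tau a_3)\,d\tau$. It follows that $\langle\Psi_\theta,\Psi^0\rangle$ has $C^2$ norm $O(\epsilon)$ in the new variables.

The second-order Taylor polynomial of $\|\Psi_\theta\|_2^2$ in these variables is
$$\tfrac12k^2a_1^2+\tfrac12ka_2^2+\tfrac{k-1}{16}z^2.$$
To see this, note that the function is even in $\theta$ and has quadratic part $\frac12\|\sum_ju_j\|^2$. When $a_1=a_2=0$, its quartic part is $\frac1{16}\|\sum_ju_ju_j^\top\|_F^2$.

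Thus, for a small constant $r_1$ and all small $\epsilon$, the loss $L^0$ is strictly convex in $(a_1,a_2,z)$ on the convex set
$$\{z\ge0,\ \|\theta\|^2=2(ka_1^2+a_2^2+(k-1)z)\le r_1^2\}.$$
Its minimizer there is the local minimum $\bar\theta$. A critical point with $a_3\ne0$ would be a second minimizer. A critical point with $a_3=0$ minimizes the restriction to $z=0$, so it equals $\bar\theta$.

**Away from the origin.** For $\theta\in\mathcal M\setminus\{0\}$, the $u_j$ have a common norm $w$ and a common pairwise cosine $\kappa\ge-1/(k-1)$. Let $\omega_n(w)$ be the squared norm of the degree-$n$ Hermite component of $\psi(wZ)$. With $\mathcal K(\kappa)=\sum_{n\text{ odd}}\omega_n(w)\kappa^n$, we have
$$\|\Psi_\theta\|_2^2=2k\sum_{n\text{ odd}}\omega_n(w)\big(1+(k-1)\kappa^n\big)+k\,\mathcal K(1)^2+k(k-1)\,\mathcal K(\kappa)^2.$$

The scale mixture representation gives $\psi(w)=\mathbb E\operatorname{sign}(w+SZ')$. So $\omega_n(w)$ is proportional to $\big(\mathbb E[(w/\sqrt{w^2+S^2})^n]\big)^2$, which increases with $w$. Every term in the last display is therefore nondecreasing in $w$. Also $\mathcal K(1)=\mathbb E\,\psi(wZ)^2$ has a positive derivative.

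Hence the radial derivative of $\|\Psi_\theta\|_2^2$ is bounded below on the compact set $r_1\le\|\theta\|\le R_0$. For small $\epsilon$, the radial derivative of $L^0$ is positive there too.

The flow thus stays in the ball of radius $R_0$ and converges to its only critical point. Small balls around $\bar\theta$ are forward invariant. Compactness of $[0,\bar\alpha]$ then gives uniformity. ∎

### F.3 Error bound for the empirical gradient

**Lemma F.3.** *Fix $\zeta>0$. If $d\geq C(\zeta)$ and $n_1,n_2,|\Omega|\ge C(\zeta)\,d\log d$, then with probability at least $1-d^{-10}$,*
$$\sup_{\|\theta\|\le R_0+1}\|\nabla L_\Omega(\theta)-\nabla L(\theta)\|\le\zeta.$$

*Proof.* Write $\mathbb E_\Omega$ for the average over $\Omega$. The probability that some user occurs at least $\ell=\lceil|\Omega|/d\rceil$ times is at most $n_1(ed/n_1)^{\ell}\le d^{-12}$.

Otherwise $\mathbb E_\Omega\,xx^\top=\sum_i\pi_ix_ix_i^\top$, with weights $\pi_i\le1/d$ that sum to $1$ and are independent of the features. For a unit vector $v$, the chi-squared moment generating function gives
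$$\Pr\Big(\sum_i\pi_i(v^\top x_i)^2\ge C\Big)\le e^{d/2-Cd/4}.$$
By a net argument, $\mathbb E_\Omega\,xx^\top\preceq CI$ except with probability $e^{-d}$. The same holds for items.

For a unit direction $\Delta$, put $X=r_\theta\langle\nabla f_\theta,\Delta\rangle$. Since $r_\theta$ and the derivatives of the sigmoid are bounded, these covariance bounds have two consequences. First, $\mathbb E_\Omega X$ and $\mathbb EX$ are $O(1)$-Lipschitz in $(\theta,\Delta)$. Second, clipping $X$ at level $M$ changes them by $O(1/M)$.

Take $M=C/\zeta$. For fixed $(\theta,\Delta)$, apply Hoeffding's two-sample inequality to the clipped variable. Then apply the ordinary Hoeffding inequality to the draw of $\Omega$. The clipped averages differ by at most $\zeta/2$, except with probability $4\exp(-c\zeta^4\min(n_1,n_2,|\Omega|))$. A union bound over a $c\zeta$-net of size $(C/\zeta)^{4kd}$ completes the proof. ∎

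**Proof of Theorem 3.4.** Fix $\epsilon$, and then $a\ll\epsilon$, as in Lemmas F.1 and F.2. The third derivatives of $L^0$ are bounded. So there is $r\le a$, independent of $d$, such that $\nabla^2L^0\succeq\frac{\lambda_0}2I$ on the ball $\mathcal B$ of radius $r$ around $\bar\theta$. Choose $T_1$ such that the flow from every symmetric start is within $r/2$ of $\bar\theta$ from time $T_1$ on.

Consider an iteration
$$\theta_{t+1}=\theta_t-\eta\big(\nabla L^0(\theta_t)+\mathrm{err}_t\big)\tag{4}$$
that begins within $\zeta$ of a symmetric start. Suppose $\|\mathrm{err}_t\|\le\zeta$ whenever $\|\theta_t\|\le R_0+1$. Up to step $\lceil T_1/\eta\rceil$, Grönwall's inequality bounds its distance from the flow by $C(\zeta+\eta)e^{CT_1}$. For small $\zeta$ and $\eta_1$, this is at most $r/2$.

Inside $\mathcal B$ we have
$$\|\theta_{t+1}-\bar\theta\|\le(1-\eta\lambda_0/2)\,\|\theta_t-\bar\theta\|+\eta\zeta.$$
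If also $\zeta\le\lambda_0r/2$, the iterates stay in $\mathcal B$ for all $t\ge T_1/\eta$. Their norm never exceeds $R_0+1$.

Define the ground truth by
$$u_j^*=u_j^0+\delta e_{j+1},\qquad v_j^*=v_j^0+\delta e_{j+1}.$$
Then $\sigma_k(U^*)=\sigma_k(V^*)=\delta$, so (A2) holds for some constant $R\ge R_0+1$. Take $\delta$ small enough that $\|\nabla L-\nabla L^0\|\le\zeta/2$ everywhere and $\|\Psi_{\theta^*}\|_2\ge c\epsilon$.

On $\mathcal B$ we have $\|\Psi_\theta\|_2\le Ca\ll\epsilon$. Also $16\,\mathbb E\,r_\theta^2=\|\Psi_\theta-\Psi_{\theta^*}\|_2^2$ and $16\operatorname{Var}(A)=\|\Psi_{\theta^*}\|_2^2$. Hence every point of $\mathcal B$ is uninformative.

By concentration of Gaussian inner products, the random initialization is within $\zeta$ of a symmetric start with probability $1-e^{-cd}$. Part (a) now follows from Lemma F.3, applied with tolerance $\zeta/2$.

For part (b), the gradients on independent pairs are subgaussian with constant parameter in every direction. If $b\ge Cd$, a net argument gives $\|G-\nabla L\|\le\zeta/4$, except with probability $e^{-d}$ per step. Since $|r_\theta|\le k$, a small enough $\gamma_1$ gives $\|\gamma\,r_\theta\,\Xi\|\le\zeta/4$, except with probability $e^{-cd}$ per step.

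Take a union bound over $e^{c'd}$ steps, for a small constant $c'$. With probability at least $1-e^{-c'd}$, the iteration has the form (4) throughout these steps, and the projection never acts. ∎
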